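\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Pb}{\bar\Phi}

\title{A Gaussian comparison inequality for correlated chi-square statistics, with application to multivariate change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratio tests for a change in the mean of $q$ features reject when the largest of $m$ dependent $\chi^2_q$ statistics is large. Barnett (2023) proposed transforming each statistic to the normal scale and treating the results as jointly normal, and found in simulations that this is slightly conservative. We prove a general inequality behind that observation. Take any Wishart matrix with $q\ge2$ degrees of freedom whose scale is a correlation matrix. On the signed root likelihood ratio scale, its largest diagonal entry is dominated, in a convex order on the upper tail, by the maximum of a Gaussian vector with the squared correlations. There is no error term and no condition relating $m$ to $q$. This gives critical values that are valid in finite samples, also under repeated monitoring or with unknown feature covariance. It also shows that the true p-value never exceeds the Gaussian one by more than a factor of order $\log\log m$, and that this factor is bounded when the p-value is polynomially small in $m$. Gaussian approximation theorems for arbitrary correlation matrices require $q\to\infty$; our results hold already for $q=2$.
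\end{abstract}

\section{Introduction}

The aim of this paper is to determine when the maximum of dependent chi-square statistics can safely be referred to a multivariate normal distribution. The question comes from Barnett (2023), who studied change point detection in daily behavioral features recorded by smartphones. In that setting there are few features, a change must be found within days, and repeated testing forces the significance level to be small. Large-sample formulas are then inaccurate and simulation is expensive. Barnett proposed replacing each chi-square statistic by its normal score and integrating a multivariate normal density. The scores are not jointly normal, yet the simulated size of the nominal $0.05$ test, with empirically estimated correlations, was between $0.035$ and $0.050$ in all 24 reported settings. No bound on the error of the joint normal approximation was given. Its direction matters, because for other families of chi-square statistics a normal approximation can give a test whose size tends to one (see Section~\ref{sec:methods}).

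Several bodies of work bear on this problem. Asymptotic tail formulas are available for particular scans (James et al., 1992; Zhang et al., 2010), and the Markov property gives an exact recursion for a single scan for one change (Hawkins, 1977). For an arbitrary correlation matrix, the product bound implied by the Gaussian correlation inequality (Royen, 2014) is always valid but makes no use of the correlations. Its refinements use low-dimensional margins; see Dickhaus and Royen (2015). The inequality of Gordon (1985) does use the correlations, but it misses the leading constant even for independent statistics. Tropp (2026) compares the extreme eigenvalues of a random matrix with those of a Gaussian model, which corresponds to scanning a whole sphere of contrasts. Finally, high-dimensional central limit theorems now hold at the optimal rate without restrictions on the covariance (Chernozhukov et al., 2026; He and Cheng, 2026), with relative error bounds for bounded summands. In the present problem their sample size is the number of features $q$, which must be large compared with a power of $\log m$. They are uninformative when, as in Barnett's data, $q=7$.

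We show that in the direction needed for validity, no central limit effect is required. Our main result is a comparison inequality in the spirit of Slepian (1962), between the diagonal of a Wishart matrix and a Gaussian vector. It holds for all $m$, all $q\ge2$ and all correlation matrices. The proof interpolates between the two vectors. In contrast to Slepian's argument, the contributions of individual pairs of statistics to the derivative have no sign. We use rotations of the feature space to rewrite their total as a sum of squares over pairs and triples.

Section~\ref{sec:model} gives the model. Section~\ref{sec:methods} states the comparison inequality and the resulting test. Section~\ref{sec:acc} bounds the error of uncorrected Gaussian p-values, including Barnett's. Section~\ref{sec:online} treats repeated monitoring and unknown covariance, and Section~\ref{sec:disc} describes what remains open. All proofs are in the appendix.

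\section{Model}\label{sec:model}

Let $Y_1,\ldots,Y_n\in\mathbb R^q$ be the daily feature vectors. Under the null hypothesis $H_0$ they are independent $N(\mu,I_q)$, and under the alternative the mean shifts after an unknown day $k$. The likelihood ratio statistic for a given $k$ is $Z_k=\|U_k\|^2$, where
\begin{equation}\label{cusum}
U_k=\{k(n-k)/n\}^{-1/2}\sum_{j=k+1}^n(Y_j-\bar Y).
\end{equation}
For $j<k$, corresponding coordinates of $U_j$ and $U_k$ have correlation $r_{jk}=[j(n-k)/\{k(n-j)\}]^{1/2}$.

We will not use the form of these correlations. From now on $R=(r_{jk})$ is \emph{any} $m\times m$ correlation matrix, possibly singular. Let $U_1,\ldots,U_m$ be the columns of a $q\times m$ matrix $(U_{ik})$ with independent $N(0,R)$ rows, and put
\[
Z_k=\|U_k\|^2,\qquad Q=\max_{1\le k\le m}Z_k .
\]
Thus $(Z_1,\ldots,Z_m)$ is the diagonal of a Wishart matrix, $Z_k\sim\chi^2_q$, and $\operatorname{cor}(Z_j,Z_k)=r_{jk}^2$. We assume $q\ge2$ throughout. When $q=1$, the p-value is already given exactly by a multivariate normal integral.

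The Gaussian counterpart is a centered normal vector $G$ with $\operatorname{cov}(G_j,G_k)=r_{jk}^2$. Write
\[
M=\max_{1\le k\le m}G_k,\qquad S(a)=\pr(M>a).
\]
We put $Q$ on the same scale by the signed root transformation, which is increasing:
\[
\psi(x)=\operatorname{sign}(x-q)\{x-q-q\log(x/q)\}^{1/2},\qquad T=\psi(Q).
\]
Let $\lambda=(8/q)^{1/2}\le2$ be the skewness of $\chi^2_q$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Pb=1-\Phi$, and $y_+=\max(y,0)$. The letter $C$ denotes positive absolute constants, whose values may change between appearances.

\section{Methods for obtaining valid p-values}\label{sec:methods}

\begin{theorem}\label{main}
For every $q\ge2$, every $m$, every correlation matrix $R$ and every $c\ge0$,
\begin{equation}\label{icx}
E\bigl(e^{\lambda T}-e^{\lambda c}\bigr)_+\le E\bigl(e^{\lambda M}-e^{\lambda c}\bigr)_+ .
\end{equation}
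Equivalently,
\begin{equation}\label{integrated}
\int_c^\infty e^{\lambda u}\pr(T>u)\,du\le\int_c^\infty e^{\lambda u}S(u)\,du .
\end{equation}
\end{theorem}

For any fixed $R$, $T$ converges in distribution to $M$ and $\lambda\to0$ as $q\to\infty$, so \eqref{integrated} becomes an equality in the limit. For $m=1$ the theorem follows from the known stochastic domination of the gamma signed root by a standard normal variable (Harremo\"es, 2016).

The result is not a consequence of the margins and correlations of the $Z_k$ alone. Fix an even $q$ and let $Z_k'=\zeta_0+\zeta_k$, where the $\zeta_k$ are independent $\chi^2_{q/2}$. The $Z_k'$ are $\chi^2_q$ with common correlation $1/2$. As $m\to\infty$, $\psi(\max_kZ_k')$ grows like $(2\log m)^{1/2}$, whereas the Gaussian maximum with the same correlations grows like $(\log m)^{1/2}$. Gaussian calibration then has size tending to one.

To obtain a valid test from Theorem~\ref{main}, we replace the Gaussian quantile by an average over the Gaussian tail. For $0<\alpha\le1/2$, define $a_\alpha\ge z_\alpha\ge0$ by $S(a_\alpha)=\Pb(z_\alpha)=\alpha$, and let
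\[
c_\alpha=\lambda^{-1}\log E\bigl(e^{\lambda M}\mid M>a_\alpha\bigr).
\]

\begin{corollary}\label{valid}
For $0<\alpha\le1/2$ we have $\pr(T\ge c_\alpha)\le\alpha$. If $z_\alpha>\lambda$, then $c_\alpha\le a_\alpha+1/(z_\alpha-\lambda)$.
\end{corollary}

The smallest $\alpha$ at which $T\ge c_\alpha$, taken to be $1$ if there is none, is therefore a valid p-value. It depends only on a multivariate normal distribution whose covariance is known in closed form. The correction $c_\alpha-a_\alpha$ tends to zero with $\alpha$, uniformly in $m$, $q$ and $R$. A cruder bound needs only one Gaussian expectation.

\begin{corollary}\label{conc}
For $t\ge\lambda$ we have $\pr\{T\ge E(M_+)+t\}\le\exp(-t^2/2)$.
\end{corollary}

For comparison, Gordon's inequality states that $E(Q^{1/2})\le q^{1/2}+E(\max_kU_{1k})$. When $R=I_m$ and $1\ll\log m\ll q$, it bounds $Q-q$ by $(8q\log m)^{1/2}$ to first order. Corollary~\ref{conc} gives the correct value $(4q\log m)^{1/2}$.

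\section{Accuracy of Gaussian-based p-values}\label{sec:acc}

We next compare the tail probabilities themselves. Moment comparisons are known to yield tail comparisons when the dominating tail is log-concave (Pinelis, 1998; Bentkus, 2004), but $S$ need not be log-concave. We instead apply Theorem~\ref{main} to a small number of suitably chosen subsets of the statistics. Let
\[
\ell(p)=\log\Bigl\{2+\frac{\log m}{\log(e/p)}\Bigr\}.
\]

\begin{theorem}\label{tail}
Let $x\ge q$, $a=\psi(x)$ and $p=\pr(Q>x)$. Then
\begin{equation}\label{tail1}
p\le C\,\ell(p)\,S(a).
\end{equation}
More precisely, if $S(a)=\Pb(z)$ with $z\ge3$, then
\begin{equation}\label{tail2}
p\le 43\,\bigl\lceil\log_2\{(a+1)/z\}\bigr\rceil\,S(a).
\end{equation}
\end{theorem}

The factor $\ell(p)$ never exceeds $\log(2+\log m)$. It is at most $\log(2+1/\gamma)$ when $p\le m^{-\gamma}$.

Now consider the method of Barnett (2023). Let $F_q$ be the $\chi^2_q$ distribution function, $Z_k^*=\Phi^{-1}\{F_q(Z_k)\}$ and $Q^*=\max_kZ_k^*$. Let $\Sigma$ be the correlation matrix of the $Z^*_k$, and let $M^*$ be the maximum of an $N(0,\Sigma)$ vector. Apart from Monte Carlo error in estimating $\Sigma$, the proposed p-value at $Q=x$ is
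\[
\hat p=\pr\bigl[M^*>\Phi^{-1}\{F_q(x)\}\bigr].
\]

\begin{corollary}\label{scores}
For $x\ge q$ and $p=\pr(Q>x)$,
\[
p\le C\,\ell(p)\,(x/q)^{1/2}\,\hat p .
\]
If $z_\alpha\ge3$, the upper $\alpha$ quantile of $Q^*$ exceeds that of $M^*$ by at most $C(\log z_\alpha)/z_\alpha$.
\end{corollary}

Thus the amount by which Barnett's critical value can be too small vanishes as $\alpha\to0$, uniformly over the number of features and over all sets of candidate contrasts.

The opposite question is how conservative Gaussian calibration can be. This direction is easier. It follows from a comparison of bilinear and quadratic Gaussian processes of the kind used by Bates and Sohn (2025) and Stojnic (2026). Let $t_\alpha=\inf\{t:\pr(T>t)\le\alpha\}$ be the exact critical value.

\begin{theorem}\label{lower}
There are absolute constants $c_0,\alpha_0>0$ such that, for all $x\ge q$,
\begin{equation}\label{fisher}
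\pr(Q>x)\ge c_0\,S\{(2x)^{1/2}-(2q)^{1/2}\},
\end{equation}
and, for all $\alpha\le\alpha_0$,
\begin{equation}\label{sandwich}
-\frac{C}{z_\alpha}-\min\Bigl\{\frac{a_\alpha^2}{(8q)^{1/2}},\;0.3\,a_\alpha\Bigr\}\le t_\alpha-a_\alpha\le\frac1{z_\alpha-\lambda}.
\end{equation}
\end{theorem}

In particular, $c_\alpha/t_\alpha\to1$ uniformly in $R$ whenever $\alpha\to0$ and $a_\alpha^2/q\to0$. The asymmetry in \eqref{sandwich} is real. If the contrasts form a fine net of the unit sphere in $\mathbb R^d$, with $d$ proportional to $q$, then to first order $Q^{1/2}=q^{1/2}+d^{1/2}$ and $M=(2d)^{1/2}$. The transformation in \eqref{fisher} is then the correct one, whereas $\psi$ is the correct one for independent statistics.

\section{Repeated monitoring and unknown covariance}\label{sec:online}

In prospective monitoring the scan is repeated every day on the data collected so far, and false alarms must be controlled across days (Martin et al., 2026). Each pair of a monitoring day and a candidate change day gives a contrast of the form \eqref{cusum}. The resulting statistics no longer form a Markov chain, but together they satisfy the assumptions of Section~\ref{sec:model}. Take $R$ to be the correlation matrix of all these contrasts over the follow-up period. By Corollary~\ref{valid}, raising an alarm as soon as some statistic reaches $\psi^{-1}(c_\alpha)$ keeps the probability of any false alarm at most $\alpha$. The same holds for scans over change intervals, after regressing out day-of-week effects, and under a known serial correlation shared by the features. Each of these only changes $R$, once the contrasts are standardized.

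Features may also be correlated with one another. Suppose that under $H_0$ the $Y_j$ are independent $N(\mu,\Omega)$, where $\Omega$ is unknown and positive definite and $n>q$. Let $U_k=\sum_jd_{jk}Y_j$, where the $d_k=(d_{1k},\ldots,d_{nk})^T$ are unit vectors whose entries sum to zero, and let $r_{jk}=d_j^Td_k$. Put
\[
W=\sum_{j=1}^n(Y_j-\bar Y)(Y_j-\bar Y)^T,\qquad \tilde Q=(n-1)\max_k U_k^TW^{-1}U_k .
\]
For the contrasts \eqref{cusum} and $n>q+1$, the likelihood ratio test rejects for large $\tilde Q$ (Srivastava and Worsley, 1986). No adjustment of the critical value is needed.

\begin{corollary}\label{unknown}
Under $H_0$, $\pr\{\psi(\tilde Q)\ge c_\alpha\}\le\alpha$ for every $\Omega$, every $n>q$ and every $0<\alpha\le1/2$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Treating correlated chi-square statistics as jointly normal is usually justified by a large number of degrees of freedom. For statistics of Wishart type, Theorem~\ref{main} gives a different justification that needs only $q\ge2$: once the margins are put on the signed root scale, the error in the integrated upper tail is always in the conservative direction.

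We have not proved the exact inequality $p\le\hat p$ that Barnett's simulations suggest for small $p$. Nor do we know whether the factors $\ell(p)$ and $(x/q)^{1/2}$ in Section~\ref{sec:acc} are needed. The constant in \eqref{tail2} has not been optimized, and Corollary~\ref{valid} is the result intended for use. Its generality has a price in very small problems. With $m=1$, $q=7$ and $\alpha=0.05$, it gives the threshold $18.4$ in place of the exact $14.1$. A single look at a one-week window is therefore better handled by exact recursion. The gain comes with many strongly dependent statistics, where no recursion is available and the product bound can be arbitrarily conservative. Since both thresholds are nonrandom, one may always use the smaller of ours and the product bound's.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barnett, I. (2023). Non-asymptotic inference for multivariate change point detection. arXiv:2304.04644.

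Bates, E. and Sohn, Y. (2025). Balanced multi-species spin glasses. Preprint.

Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Annals of Probability} \textbf{32}, 1650--1673.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} \textbf{30}, 207--216.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} \textbf{162}, 47--70.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dickhaus, T. and Royen, T. (2015). A survey on multivariate chi-square distributions and their applications in testing multiple hypotheses. \emph{Statistics} \textbf{49}, 427--454.

Garland, H. (1973). $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. \emph{Annals of Mathematics} \textbf{97}, 375--423.

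Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics} \textbf{50}, 265--289.

Harremo\"es, P. (2016). Bounds on tail probabilities for negative binomial distributions. \emph{Kybernetika} \textbf{52}, 943--966.

Hawkins, D. M. (1977). Testing a sequence of observations for a shift in location. \emph{Journal of the American Statistical Association} \textbf{72}, 180--186.

He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

James, B., James, K. L., and Siegmund, D. (1992). Asymptotic approximations for likelihood ratio tests and confidence regions for a change-point in the mean of a multivariate normal distribution. \emph{Statistica Sinica} \textbf{2}, 69--90.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} \textbf{30}, 307--358.

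Martin, M. L., Satterthwaite, T. D., and Barnett, I. J. (2026). Sequential control of false positives in online change point detection. arXiv:2607.15423.

Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, 297--314. Birkh\"auser.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics} \textbf{48}, 139--145.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} \textbf{41}, 463--501.

Srivastava, M. S. and Worsley, K. J. (1986). Likelihood ratio tests for a change in the multivariate normal mean. \emph{Journal of the American Statistical Association} \textbf{81}, 199--204.

Stojnic, M. (2026). Precise sample covariance spectral norm error -- an RDT view. arXiv:2607.14460.

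Tracy, C. A. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. \emph{Communications in Mathematical Physics} \textbf{177}, 727--754.

Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

Zhang, N. R., Siegmund, D. O., Ji, H., and Li, J. Z. (2010). Detecting simultaneous changepoints in multiple sequences. \emph{Biometrika} \textbf{97}, 631--645.
\par}

\appendix
\section{Appendix}

If $|r_{jk}|=1$ for some $j\ne k$, then $Z_j=Z_k$ and $G_j=G_k$, and one of the two indices can be deleted. We therefore assume $|r_{jk}|<1$ for $j\ne k$. Put $\Delta(v)=v-1-\log v=\int_1^v(s-1)s^{-1}ds$. For $v\ge1$,
\begin{equation}\label{Delta}
(v-1)^2/(2v)\le\Delta(v)\le(v-1)^2/v .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

Take $G$ independent of $(U_{ik})$. For $\tau>0$ let
\[
X_k=Z_k+\tau^{1/2}G_k,\qquad A_k=q-Z_k+2\tau^{-1/2}Z_kG_k .
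\]
Since $G_j-G_k$ is nondegenerate for $j\neq k$, the index $\kappa$ of the largest $X_k$ is almost surely unique. Also $X_\kappa$ has no atoms. The following lemma is the main step.

\begin{lemma}\label{key}
For all $\tau>0$ and $x\in\mathbb R$, $E(A_\kappa I_{\{X_\kappa>x\}})\ge0$.
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $\epsilon>0$ and let $\xi_1,\ldots,\xi_m$ be independent standard normal. For $y\in\mathbb R^m$ put
\[
f(y)=E\bigl\{\max_k(y_k+\epsilon\xi_k)-x\bigr\}_+=\int_x^\infty\Bigl\{1-\prod_k\Phi\Bigl(\frac{s-y_k}{\epsilon}\Bigr)\Bigr\}ds .
\]
Subscripts on $f$ denote partial derivatives. All derivatives of positive order are bounded, because $f$ is a Gaussian convolution of a Lipschitz function. Differentiating the integral, and the identity $\sum_lf_l(y)=1-\prod_k\Phi\{(x-y_k)/\epsilon\}$, gives
\begin{equation}\label{signs}
f_{jkl}\ge0\quad(j,k,l\text{ distinct}),\qquad \sum_{l=1}^mf_{jkl}\le0\quad(j\ne k).
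\end{equation}
Below, derivatives of $f$ are evaluated at $X=(X_1,\ldots,X_m)$.

\emph{Integration by parts.} Gaussian integration by parts in $U_{1j},\ldots,U_{qj}$, and separately in $G_j$, yields
\[
E(f_jZ_j)=qE(f_j)+2\sum_kr_{jk}E(f_{jk}U_j^TU_k),\qquad
E(f_jZ_jG_j)=\tau^{1/2}\sum_kr_{jk}^2E(f_{jk}Z_j).
\]
With $b_{jk}=r_{jk}U_j^T(U_k-r_{jk}U_j)$, it follows that
\begin{equation}\label{ibp}
E(f_jA_j)=-2\sum_kE(f_{jk}b_{jk}).
\end{equation}

\emph{Rotation.} Let $w_{jk}\in\mathbb R^{q(q-1)/2}$ have coordinates
\[
w_{jk}^{ii'}=r_{jk}(U_{ij}U_{i'k}-U_{i'j}U_{ik})\qquad(i<i').
\]
Then $w_{kj}=-w_{jk}$ and $w_{jj}=0$. Fix $j$ and set $V_k=U_k-r_{jk}U_j$. The vector $U_j$ is standard normal and independent of $(V_1,\ldots,V_m,G)$. Let $O(\omega)$ be the rotation of $\mathbb R^q$ through angle $\omega$ in the coordinate plane $(i,i')$. Then the vector with coordinates
\[
X_k(\omega)=r_{jk}^2Z_j+2r_{jk}V_k^TO(\omega)U_j+\|V_k\|^2+\tau^{1/2}G_k
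\]
has the same law as $X=X(0)$ for every $\omega$. Moreover,
\[
X_k'(0)=2w_{jk}^{ii'},\qquad X_k''(0)=-2r_{jk}(U_{ij}V_{ik}+U_{i'j}V_{i'k}).
\]
Summed over all planes $i<i'$, the second expression equals $-2(q-1)b_{jk}$. Differentiating the constant $E[f_j\{X(\omega)\}]$ twice at $\omega=0$ and summing over planes therefore gives
\[
0=4\sum_{k,l}E(f_{jkl}\,w_{jk}^Tw_{jl})-2(q-1)\sum_kE(f_{jk}b_{jk}).
\]
Combining this with \eqref{ibp} and summing over $j$,
\begin{equation}\label{ward}
(q-1)\sum_jE(f_jA_j)=-4E\sum_{j,k,l}f_{jkl}\,w_{jk}^Tw_{jl}.
\end{equation}

\emph{Sum of squares.} The array $f_{jkl}$ is symmetric and $w_{jk}$ is antisymmetric. Expanding the square, as in the method of Garland (1973), we obtain
\[
-6\sum_{j,k,l}f_{jkl}\,w_{jk}^Tw_{jl}
=\sum_{j,k,l}f_{jkl}\|w_{jk}+w_{kl}+w_{lj}\|^2-3\sum_{j,k}\|w_{jk}\|^2\sum_lf_{jkl}.
\]
The vector $w_{jk}+w_{kl}+w_{lj}$ vanishes unless $j,k,l$ are distinct, and $w_{jk}$ vanishes unless $j\ne k$. By \eqref{signs}, the right side is nonnegative. Since $q\ge2$, \eqref{ward} gives $\sum_jE(f_jA_j)\ge0$.

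Finally, $f_j(y)$ is the probability that $y_j+\epsilon\xi_j$ exceeds $x$ and all the other $y_k+\epsilon\xi_k$. Hence $0\le f_j\le1$, and $f_j(X)\to I_{\{\kappa=j,\,X_j>x\}}$ almost surely as $\epsilon\to0$. Dominated convergence completes the proof.
\end{proof}

We next define the signed root along the interpolation. For $\tau\ge0$, the cumulant generating function of $X_k$ is $K(\theta)=-(q/2)\log(1-2\theta)+\tau\theta^2/2$. Let
\[
h(x,\tau)=\Bigl[2\sup_{0\le\theta<1/2}\{\theta x-K(\theta)\}\Bigr]^{1/2}.
\]
Then $h(x,0)=\psi(x)_+$ for $x>0$, and $h=0$ for $x\le q$. For $x>q$, let $\theta=\theta(x,\tau)\in(0,1/2)$ be the maximizer. Put $v=1/(1-2\theta)$ and $\sigma^2=K''(\theta)=2qv^2+\tau$. Direct calculation gives
\begin{equation}\label{saddle}
x=qv+\tau\theta,\qquad h^2=q\Delta(v)+\tau\theta^2,\qquad
\frac{\partial h}{\partial x}=\frac\theta h,\qquad\frac{\partial h}{\partial\tau}=-\frac{\theta^2}{2h}.
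\end{equation}
Since $h^2=2\int_0^\theta sK''(s)\,ds$ and $K''$ is increasing,
\begin{equation}\label{hbounds}
(2q+\tau)\theta^2\le h^2\le\theta^2\sigma^2 .
\end{equation}
Thus $h$ is Lipschitz in $(x,\tau)$, and $h(x,\tau)\le(x-q)_+/(2q+\tau)^{1/2}$.

\begin{lemma}\label{mono}
Fix $\tau\ge0$ and let $D=2qv+\tau/v$. Then $e^{\lambda h}\theta/(hD)$ is nondecreasing in $x>q$.
\end{lemma}

\begin{proof}
We use $h$ as the variable, so that $d\theta/dh=h/(\theta\sigma^2)$. We have $\theta^2\sigma^2=q(v-1)^2/2+\tau\theta^2$. By \eqref{Delta} and \eqref{saddle},
\[
\frac{d}{dh}\log\frac h\theta=\frac{\theta^2\sigma^2-h^2}{h\,\theta^2\sigma^2}
\le\frac{q(v-1)^3/(2v)}{\{q(v-1)^2/(2v)\}^{1/2}\;q(v-1)^2/2}=\Bigl(\frac2{qv}\Bigr)^{1/2}\le\frac\lambda2 .
\]
Next, $d\log D/d\log v\le1$ and $d\log v/d\theta=2v$. By \eqref{hbounds}, $d\theta/dh\le1/\sigma\le(2q)^{-1/2}/v$. Hence $d\log D/dh\le(2/q)^{1/2}=\lambda/2$. Adding the two bounds proves the lemma.
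\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By monotone convergence we may assume $c>0$. For $\tau\ge0$ define
\[
H(\tau)=E\bigl[\exp\{\lambda h(\max_kX_k,\tau)\}-e^{\lambda c}\bigr]_+ .
\]
Maximizing the chi-square and Gaussian parts of $\theta X_k-K(\theta)$ separately shows that $h(X_k,\tau)^2\le Z_k+G_k^2$. So $\exp\{\lambda h(\max_kX_k,\tau)\}$ is bounded, uniformly in $\tau$, by a variable with finite moments of all orders. In particular $H$ is continuous on $[0,\infty)$, and $H(0)$ is the left side of \eqref{icx}. As $\tau\to\infty$,
\[
h(X_k,\tau)\le(X_k-q)_+/(2q+\tau)^{1/2}\longrightarrow(G_k)_+ ,
\]
so $\limsup_{\tau\to\infty}H(\tau)$ is at most the right side of \eqref{icx}. It remains to show that $H'(\tau)\ge0$ for $\tau>0$.

The integrand of $H$ is locally Lipschitz in $\tau>0$, with an integrable Lipschitz constant. At each fixed $\tau$ it is almost surely differentiable. Evaluate $h,\theta,v,D$ at $(X_\kappa,\tau)$ and put $\delta=\tau^{-1/2}G_\kappa-\theta$. Dominated convergence and \eqref{saddle} give
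\[
H'(\tau)=\frac\lambda2E\Bigl(I_{\{h>c\}}\,e^{\lambda h}\,\frac\theta h\,\delta\Bigr).
\]
On $\{h>c\}$ we have $Z_\kappa=X_\kappa-\tau(\theta+\delta)=qv-\tau\delta$. Therefore
\[
A_\kappa=q-(qv-\tau\delta)(1/v-2\delta)=D\delta-2\tau\delta^2\le D\delta .
\]
It follows that $H'(\tau)\ge(\lambda/2)E\{\eta(X_\kappa)A_\kappa\}$, where $\eta=I_{\{h>c\}}e^{\lambda h}\theta/(hD)$. By Lemma~\ref{mono}, $\eta$ is a nondecreasing, left-continuous function that vanishes on $(-\infty,q]$. It is thus a nonnegative mixture of indicators of half-lines $(x,\infty)$. Lemma~\ref{key} and Fubini's theorem give $H'(\tau)\ge0$, which proves \eqref{icx}. The two sides of \eqref{icx} are $\lambda$ times those of \eqref{integrated}.
\end{proof}

\subsection{Proof of Corollaries \ref{valid} and \ref{conc}}

We first record two standard properties of Gaussian maxima. Both also hold for the maximum over any subset of the coordinates.

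Since $M$ is a $1$-Lipschitz function of a standard normal vector, the Gaussian isoperimetric inequality (Borell, 1975) shows that $\Pb^{-1}\{S(u)\}-u$ is nondecreasing. Together with $\Pb(z+t)\le e^{-zt-t^2/2}\Pb(z)$ for $t\ge0$, this gives:
\begin{equation}\label{G1}
\text{if }S(a)\le\Pb(z)\text{ and }z>0,\text{ then }e^{zu}S(u)\text{ is nonincreasing on }[a,\infty).
\end{equation}
Second, as in Chernozhukov et al.\ (2015), splitting according to the index of the maximum gives
\[
S(u)=\int_u^\infty\phi(s)\sum_k\pr\{G_j-r_{jk}^2G_k\le(1-r_{jk}^2)s\text{ for all }j\}\,ds .
\]
The sum is nondecreasing in $s$, and hence
\begin{equation}\label{G2}
S(u)/\Pb(u)\text{ is nondecreasing.}
\end{equation}
For $a\ge0$ the normal hazard rate is at most $a+1$ on $(-\infty,a]$, so \eqref{G2} implies $S\{a-1/(a+1)\}\le eS(a)$.

\begin{proof}[Proof of Corollary \ref{valid}]
By Markov's inequality and \eqref{icx} with $c=a_\alpha$,
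\[
\pr(T\ge c_\alpha)\le\frac{E(e^{\lambda M}-e^{\lambda a_\alpha})_+}{e^{\lambda c_\alpha}-e^{\lambda a_\alpha}}=\alpha .
\]
By \eqref{G1}, given $M>a_\alpha$ the excess $M-a_\alpha$ is stochastically smaller than an exponential variable with rate $z_\alpha$. Hence $c_\alpha-a_\alpha\le\lambda^{-1}\log\{z_\alpha/(z_\alpha-\lambda)\}\le1/(z_\alpha-\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conc}]
For $t\ge\lambda$, the function $(y^{t/\lambda}-1)_+$ is convex and vanishes on $[0,1]$. It is therefore a nonnegative mixture of the functions $(y-e^{\lambda c})_+$ with $c\ge0$. By \eqref{icx} and Gaussian concentration for the $1$-Lipschitz function $M_+$,
\[
E(e^{tT_+})\le E(e^{tM_+})\le\exp\{tE(M_+)+t^2/2\}.
\]
Markov's inequality gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{tail}}

We first bound the indicator of $\{M>a\}$ by a convex function with comparable expectation. We use Gr\"unbaum's inequality: a real random variable with a log-concave density is at least its mean with probability at least $1/e$ (Lov\'asz and Vempala, 2007).

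\begin{lemma}\label{majorant}
If $S(a)=\Pb(z)$ with $z>0$, there are $\beta_1,\ldots,\beta_m\ge z$ such that
\[
L(\beta):=E\max_k\{1+\beta_k(G_k-a)\}_+\le(e+1)S(a).
\]
\end{lemma}

\begin{proof}
The function $L$ is continuous and $L(\beta)\ge\beta_kE(G_k-a)_+$ for each $k$. So it has a minimizer $\beta$ in $[z,\infty)^m$. The $m+1$ numbers $0$ and $1+\beta_k(G_k-a)$ are almost surely distinct. Let $B_k$ be the event that $1+\beta_k(G_k-a)$ is strictly the largest of them. Then
\[
\partial L/\partial\beta_k=E\{(G_k-a)I_{B_k}\}.
\]
At the minimizer this derivative is nonnegative, and it is zero unless $\beta_k=z$.

Write $G$ as a linear image of a standard normal vector. In terms of that vector, $B_k$ is an open convex set. If it is nonempty, then by Pr\'ekopa's theorem $G_k$ has a log-concave density given $B_k$. Its conditional mean is at least $a$, so $\pr(B_k)\le e\pr(B_k,\,G_k\ge a)$. The $B_k$ are disjoint, and therefore
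\[
L(\beta)=\sum_k\pr(B_k)+z\sum_kE\{(G_k-a)I_{B_k}\}\le eS(a)+zE(M-a)_+ .
\]
By \eqref{G1}, $zE(M-a)_+\le S(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Suppose that $S(a)=\Pb(z)$ with $z\ge3$. Then $a\ge z$, so $J=\lceil\log_2\{(a+1)/z\}\rceil\ge1$. With $\beta$ from Lemma~\ref{majorant}, partition the indices into
\[
\mathcal I_j=\{k:2^{j-1}z\le\beta_k<2^jz\}\quad(1\le j<J),\qquad\mathcal I_J=\{k:\beta_k\ge2^{J-1}z\}.
\]
Fix a nonempty group $\mathcal I_j$. Let $T_j,M_j,S_j$ be the versions of $T,M,S$ for that group, and put $b=2^jz$ and $c=a-1/b\ge0$.

Let $k\in\mathcal I_j$ attain $M_j$. If $M_j\ge a$, then $1+b(M_j-a)\le2\{1+\beta_k(G_k-a)\}$, since $b\le2\beta_k$. If $M_j<a$ and $j<J$, then $1+b(M_j-a)\le1+\beta_k(G_k-a)$, since $b>\beta_k$. If $M_j<a$ and $j=J$, then $b\ge a+1$, so $\{1+b(M_j-a)\}_+$ is at most the indicator of $\{M>a-1/(a+1)\}$. These three cases give
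\begin{equation}\label{group}
b\int_c^\infty S_j(u)\,du=E\{1+b(M_j-a)\}_+\le2L(\beta)+eS(a)\le(3e+2)S(a).
\end{equation}

By \eqref{G1}, $e^{zu}S_j(u)$ is nonincreasing on $[a,\infty)$. Under the density $ze^{-z(u-a)}$ on that interval, it therefore has nonpositive covariance with the increasing function $e^{\lambda u}$. This says that
\[
\int_a^\infty e^{\lambda u}S_j(u)\,du\le\frac{ze^{\lambda a}}{z-\lambda}\int_a^\infty S_j(u)\,du .
\]
The same bound holds trivially for the integrals over $[c,a]$. Applying \eqref{integrated} to the group,
\[
b^{-1}e^{\lambda c}\pr(T_j>a)\le\int_c^\infty e^{\lambda u}\pr(T_j>u)\,du\le\frac{ze^{\lambda a}}{z-\lambda}\int_c^\infty S_j(u)\,du .
\]
Now use \eqref{group} with $\lambda\le2$, $z\ge3$ and $b\ge6$:
\[
\pr(T_j>a)\le3e^{1/3}(3e+2)S(a)\le43\,S(a).
\]
Summing over the groups proves \eqref{tail2}.

For \eqref{tail1}, if $z<3$ then $p\le1\le S(a)/\Pb(3)$. If $z\ge3$, then $\Pb(z)\le m\Pb(a)\le me^{-(a^2-z^2)/2}\Pb(z)$, so $a^2\le z^2+2\log m$. Also $\log\{e/\Pb(z)\}\le z^2$. Hence $J\le C\ell\{S(a)\}$. In both cases $p\le C\ell\{S(a)\}S(a)$. Since $\ell$ is nondecreasing, this gives \eqref{tail1} when $p\ge S(a)$. When $p<S(a)$, \eqref{tail1} follows from $\ell\ge\log2$.
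\end{proof}

\subsection{Proof of Corollary \ref{scores}}

Slepian's inequality states that, of two centered Gaussian vectors with the same variances, the one with entrywise smaller covariances has the stochastically larger maximum.

\begin{proof}
The score $Z_k^*$ is an even function of $U_k$ with mean zero and variance one. Its Hermite expansion gives $\Sigma_{jk}=\sum_{l\ge1}\gamma_lr_{jk}^{2l}$, where $\gamma_l\ge0$ and $\sum_l\gamma_l=1$. Thus $\Sigma_{jk}\le r_{jk}^2$, and $M^*$ is stochastically larger than $M$. Put $a=\psi(x)$ and $a^*=\Phi^{-1}\{F_q(x)\}$. Then $\hat p\ge S(a^*)$, and by \eqref{G2},
\begin{equation}\label{ratio}
S(a)\le\max\{1,\Pb(a)/\Pb(a^*)\}\,\hat p .
\end{equation}

Stirling's formula gives $\Gamma(q/2)=(4\pi/q)^{1/2}\{q/(2e)\}^{q/2}e^\epsilon$ with $0<\epsilon<1/12$. The density of $\psi(Z_1)$ at $s=\psi(qv)$, $v>1$, is therefore
\[
e^{-\epsilon}\phi(s)\frac{\{2\Delta(v)\}^{1/2}}{v-1}\ge e^{-1/12}\phi(s)v^{-1/2},
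\]
by \eqref{Delta}. Again by \eqref{Delta}, $ds/d(v^{1/2})=q(v-1)/(sv^{1/2})\ge q^{1/2}\ge1$. Hence $(x/q)^{1/2}\le1+a$, and $v^{1/2}\le2(x/q)^{1/2}$ for $a\le s\le a+1$. Integrating the density over this interval, and using $\Pb(a+1)\le e^{-1/2}\Pb(a)$, we obtain
\begin{equation}\label{marg}
\Pb(a)/\Pb(a^*)\le C(x/q)^{1/2}\le C(1+a).
\end{equation}
The first claim follows from \eqref{tail1}, \eqref{ratio} and \eqref{marg}.

For $a\ge3$, \eqref{marg} and $\Pb(a+t)\le e^{-at}\Pb(a)$ give $a^*\le a+C(\log a)/a$. Take $a=c_\alpha\ge z_\alpha\ge3$. By Corollary~\ref{valid}, the upper $\alpha$ quantile of $Q^*$ is at most $a_\alpha+1/(z_\alpha-2)+C(\log z_\alpha)/z_\alpha$. That of $M^*$ is at least $a_\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Let $B$ be a symmetric $q\times q$ matrix, independent of $G$, whose entries on and above the diagonal are independent and centered normal, with variance $1$ on the diagonal and $1/2$ above it. Let $\Lambda_q$ be its largest eigenvalue. For unit vectors $u\in\mathbb R^q$ and $k\le m$, consider the Gaussian processes
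\[
u^TU_k\qquad\text{and}\qquad 2^{-1/2}(u^TBu+G_k).
\]
Both have variance one. Writing $\rho=u^Tu'$, their covariances between $(u,j)$ and $(u',k)$ are $\rho r_{jk}$ and $(\rho^2+r_{jk}^2)/2\ge\rho r_{jk}$. Slepian's inequality, applied to finite sets increasing to a dense set, gives
\[
\pr(Q>x)\ge\pr\{\Lambda_q+M>(2x)^{1/2}\}\ge\pr\{\Lambda_q\ge(2q)^{1/2}\}\,S\{(2x)^{1/2}-(2q)^{1/2}\}.
\]
The first factor is positive for each $q$. It also has a positive limit, because $2^{1/2}q^{1/6}\{\Lambda_q-(2q)^{1/2}\}$ converges to a continuous law with positive mass on $(0,\infty)$ (Tracy and Widom, 1996). This proves \eqref{fisher}.

The upper bound in \eqref{sandwich} is Corollary~\ref{valid}. For the lower bound, put $t=2\log(2/c_0)/z_\alpha$ and $a=a_\alpha-t$. Choose $\alpha_0$ so that $z_\alpha\ge\max(3,2t)$ for $\alpha\le\alpha_0$. Then $a\ge0$, and the isoperimetric inequality gives
\[
S(a)\ge\Pb(z_\alpha-t)\ge\alpha e^{tz_\alpha/2}=2\alpha/c_0 .
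\]
Let $s=a/(2q)^{1/2}$ and $x=q(1+s)^2$. By \eqref{fisher}, $\pr(Q>x)>\alpha$, so $t_\alpha\ge\psi(x)$. By \eqref{Delta},
\[
\psi(x)^2=q\{s^2+2\Delta(1+s)\}\ge a^2\,\frac{2+s}{2+2s}.
\]
Hence $\psi(x)\ge a\max(1-s/2,\,2^{-1/2})\ge a-\min\{a_\alpha^2/(8q)^{1/2},\,0.3a_\alpha\}$.
\end{proof}

\subsection{Proof of Corollary \ref{unknown}}

\begin{proof}
The statistic $\tilde Q$ is invariant under invertible affine maps of the features, so we may take $\mu=0$ and $\Omega=I_q$. Express the rows of the centered data matrix, and the contrasts $d_k$, in an orthonormal basis of the vectors in $\mathbb R^n$ whose entries sum to zero. The data become a $q\times(n-1)$ standard normal matrix $N$, with $U_k=Nd_k$ and $W=NN^T$. In the polar decomposition $N=W^{1/2}O$, the matrix $O$ is independent of $W$, and $E(W)=(n-1)I_q$. Therefore
\[
E(Z_k\mid O)=d_k^TO^TE(W)Od_k=(n-1)U_k^TW^{-1}U_k ,
\]
and so $\tilde Q\le E(Q\mid O)$.

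Lemma~\ref{mono} with $\tau=0$ shows that $e^{\lambda\psi(x)}\psi'(x)/(2x)$ is nondecreasing for $x>q$. Hence $(e^{\lambda\psi(x)}-e^{\lambda c})_+$ is convex and nondecreasing in $x$ for each $c\ge0$. By Jensen's inequality, \eqref{icx} holds with $\psi(\tilde Q)$ in place of $T$. The proof of Corollary~\ref{valid} now applies unchanged.
\end{proof}

\end{document}
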